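\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Error Floor of Federated Sliced Inverse Regression\\
Is Inverse Quadratic in the Local Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

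\begin{abstract}
Federated sliced inverse regression averages the matrices $\cov(\bE[\bx|y])$ of $m$ heterogeneous clients and extracts sparse directions from the average.
With $n$ observations per client and $N=mn$, the bound of Cui, Zhao, Xu and Cheng for this average has a term $\sqrt{\log d}/n$, which does not decrease as clients are added.
In this paper, we determine how far that term can be improved.
In fixed dimension, the minimax rate for the average matrix and for its leading direction is $N^{-1/2}+1/(n\min\{n,\log(e+m/n)\})$, for all $m$ and $n$.
So the restriction $m=O(\sqrt N)$ is necessary for the parametric rate, and infinitely many clients leave an error of order $n^{-2}$.
We also find the sharp dependence on the sparsity $s$ in high dimensions when clients are numerous.
There, the leading direction can be estimated consistently if and only if $n\min\{n,\log N\}/\sqrt s\to\infty$.
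When $n=O(s^{1/4})$, no number of clients suffices, even for Gaussian covariates with a constant eigengap.
The rates are attained in one round of communication by a weighted sum of cyclic differences.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many federated systems consist of a large number of clients with a few records each.
When the clients follow different models, recruiting more of them is not the same as collecting more data from each.
Some features of the population may stay hidden however large the system grows.

Sliced inverse regression (SIR) \cite{Li} reduces a covariate $\bx\in\bR^d$ to a few linear combinations that are relevant to a response $y$.
Cui et al.\ \cite{Cui} gave a federated version in which client $i$ follows the model
\begin{equation}\label{eq:model}
y^{(i)}=f_i(\bB^\T\bx^{(i)},\varepsilon_i),\qquad i=1,\dots,m .
\end{equation}
The clients share the covariance matrix $\Sig$ and the matrix $\bB\in\bR^{d\times K}$, which has $s$ nonzero rows.
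The links and the covariate distributions may differ.
The SIR directions are the generalized eigenvectors of $(\bar\bT,\Sig)$, where $\bar\bT$ is the average of the matrices $\cov(\bE[\bx^{(i)}|y^{(i)}])$.
Building on Hsing and Carroll \cite{HC} and Tan et al.\ \cite{Tan}, they assume that each inverse regression curve has bounded total variation and obtain
\begin{equation}\label{eq:cui}
\|\hat\bT-\bar\bT\|_{\max}\lesssim\sqrt{\frac{\log d}{N}}+\frac{\sqrt{\log d}}{n},\qquad n=\frac Nm .
\end{equation}
Their subspace error bound is \eqref{eq:cui} multiplied by $s$ and divided by the $K$-th eigenvalue.
The second term is the whole cost of federation in their theory, and it is the reason for their condition $m\lesssim\sqrt N$.

Existing minimax results do not say whether this term is needed.
Lin et al.\ \cite{Lin}, Tan, Shi and Yu \cite{TSY} and Huang et al.\ \cite{Huang} studied SIR in a single population.
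Niu et al.\ \cite{Niu} and Cai et al.\ \cite{Cai} found optimal rates for a subspace shared by many regression tasks, a target that does not involve $\bar\bT$.
Aronow and Lopatto \cite{AL} and Dobriban et al.\ \cite{Dob} estimated a constant residual variance under a rough design, from one sample with a smooth regression function.

The closest results come from discrete models.
Zeng et al.\ \cite{Zeng} proved a lower bound of order $m/(N\log N)$ for an average treatment effect with $m$ strata, and an upper bound with $m/N$ in its place.
Tian et al.\ \cite{TKV} and Vinayak et al.\ \cite{Vin} learned the distribution of the biases of $m$ coins from $n$ tosses each.
Their Wasserstein error improves logarithmically with $m$ until it reaches order $1/n$.
In these problems each stratum or coin has finitely many parameters, whereas in \eqref{eq:model} each client has an unknown curve and an unknown response distribution.

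We show that for many clients the correct replacement for the second term of \eqref{eq:cui} is
\[
\frac1{n\min\{n,\log N\}} .
\]
For the leading direction the corresponding rate is
\begin{equation}\label{eq:main}
r\sqrt{\min\{s,\log(e/r)\}},\qquad r=\min\Big\{1,\frac{\sqrt s}{n\min\{n,\log N\}}\Big\}.
\end{equation}
We prove both the upper and the lower bounds.
The lower bounds hold even if the server sees all raw data.

Several of our tools are borrowed.
Combining differences at several lags to reduce bias is an idea of Tong and Wang \cite{TW}, and we choose the weights by polynomial approximation in the spirit of Wu and Yang \cite{WY}.
Our lower bound hides the denominator of a ratio by moment matching, as in \cite{Zeng}.
The moment-matching measure is a variant of the dual polynomials of \v{S}palek \cite{Spa} and Bun et al.\ \cite{BKT}.
To handle a fixed $n$ exactly, we tilt the prior, which is akin to conditioning independent counts on their sum \cite{Kol}.

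Section \ref{sec:scen} sets up the problem and defines the estimator.
Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:disc} discusses what remains open.
The proofs are in the appendices.

\section{Learning Scenario}\label{sec:scen}

This section fixes the notation, the targets and the estimator.

We write $[n]=\{1,\dots,n\}$.
For a symmetric matrix $\bA$, let $\|\bA\|_{\max}$ be its largest absolute entry, and let
\[
\|\bA\|_{(k)}=\max\{|u^\T\bA u|:\|u\|_2=1,\ \|u\|_0\le k\}.
\]
For $k\ge2$ we have $\|\bA\|_{\max}\le\|\bA\|_{(k)}\le k\|\bA\|_{\max}$.
For nonzero vectors, $D(u,u')$ is the Frobenius distance between the orthogonal projections onto their spans.
The $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$.

\subsection{Problem Formulation}

Client $i\in[m]$ holds $n\ge2$ i.i.d.\ observations of $(\bx^{(i)},y^{(i)})$, and the clients are independent.
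Put $N=mn$, $\boldsymbol\mu_i=\bE\bx^{(i)}$ and
\[
\mathbf g_i(y)=\bE[\bx^{(i)}\mid y^{(i)}=y],\qquad
\bT_i=\cov\{\mathbf g_i(y^{(i)})\},\qquad
\bQ_i=\bE\{\cov(\bx^{(i)}\mid y^{(i)})\}.
\]
With a common covariance matrix $\Sig$, we have $\bT_i=\Sig-\bQ_i$.
Let $\bar\bT=m^{-1}\sum_i\bT_i$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues of $(\bar\bT,\Sig)$.
The leading SIR direction $\be_1$ solves $\bar\bT\be_1=\lambda_1\Sig\be_1$.
Our targets are $\bar\bT$ and the span of $\be_1$.

\subsection{Cyclic Difference Estimator}

For $k\in[n-1]$, let
\[
b_k(t)=(n-1)\binom{n-2}{k-1}t^{k-1}(1-t)^{n-1-k},\qquad 0\le t\le1 .
\]
These probability densities form a basis of the polynomials of degree at most $n-2$.
Call an integer $L$ \emph{admissible} if $L=1$ or $2\le L\le n/4$.
For $L=1$ put $\kappa=b_1$.
Otherwise put $M=n-2L$, and let $\kappa$ be the probability density on $[0,1]$ given by
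\begin{equation}\label{eq:kernel}
\kappa(t)\propto(1-t)^M\phi(Mt)^2,\qquad
\phi(x)=\sum_{j=0}^{L-1}\binom{L+1}{j+2}\frac{(-x)^j}{j!}.
\end{equation}
Define the weights $a_k$ by $\kappa=\sum_ka_kb_k$.
They sum to one.
For example, $n=8$ and $L=2$ give $(a_1,a_2,a_3)=(135,-15,1)/121$.

\medskip\noindent\textbf{Algorithm 1} (cyclic difference estimator of order $L$).
\begin{enumerate}[nosep]
\item Client $i$ sorts its sample by the response, breaking ties at random.
Call the sorted covariates $\bx^{(i)}_{(1)},\dots,\bx^{(i)}_{(n)}$, with indices read modulo $n$.
\item For each $k\le2L-1$, it computes
\[
\bS_{i,k}=\frac1{2n}\sum_{j=1}^n\big(\bx^{(i)}_{(j+k)}-\bx^{(i)}_{(j)}\big)\big(\bx^{(i)}_{(j+k)}-\bx^{(i)}_{(j)}\big)^\T .
\]
\item It sends $\hat\bQ_i=\sum_ka_k\bS_{i,k}$ and its sample covariance matrix $\hat\Sig_i$, with divisor $n-1$.
\item The server forms $\hat\Sig=m^{-1}\sum_i\hat\Sig_i$ and $\hat\bT=\hat\Sig-m^{-1}\sum_i\hat\bQ_i$.
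\item The server returns $\hat\bT$ and a maximizer $\hat\be$ of $u^\T\hat\bT u/u^\T\hat\Sig u$ over $1\le\|u\|_0\le s$.
If the denominator vanishes for some such $u$, then $\hat\be$ is arbitrary.
\end{enumerate}

\begin{remark}
On the scale of response quantiles, the distance spanned by a difference at lag $k$ has density $b_k$.
An unbiased estimate of $\bQ_i$ would need distance zero, while neighbours are at distance about $1/n$.
The signed weights imitate a distance with density $\kappa$.
Zero is an endpoint of $[0,1]$, where a polynomial of degree $n$ can concentrate on a scale as small as $n^{-2}$.
\end{remark}

\section{Theoretical Studies}\label{sec:theory}

We first bound the bias and the fluctuation of Algorithm 1, and then show that no estimator does better.
Fix $c_0\ge2$ and $\delta\ge16$.
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $c_0$ and $\delta$ unless stated otherwise.
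We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item Model \eqref{eq:model} holds with $\varepsilon_i$ independent of $\bx^{(i)}$ and with at most $s$ nonzero rows in $\bB$.
Each $\bE[\bx^{(i)}\mid\bB^\T\bx^{(i)}]$ is affine in $\bB^\T\bx^{(i)}$.
\item All clients have covariance matrix $\Sig$, with eigenvalues in $[1/c_0,c_0]$.
For every unit vector $u$, $\bE\exp[\{u^\T(\bx^{(i)}-\boldsymbol\mu_i)\}^2/c_0^2]\le2$.
\item The responses lie in $[0,1]$, and $\sum_j\|\mathbf g_i(y_{j+1})-\mathbf g_i(y_j)\|_\infty\le\delta$ for every increasing sequence $(y_j)$ and every $i$.
\item $\lambda_1-\lambda_2\ge1/20$.
\end{enumerate}
Conditions (A1)--(A3) are the linearity, sub-Gaussian and total variation conditions of \cite{Cui}, with all eigenvalues of $\Sig$ bounded in place of the sparse ones.
Condition (A4) makes $\be_1$ well separated.
The means $\boldsymbol\mu_i$ are arbitrary and unknown.
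Throughout, we write
\[
q=s\log(ed/s),\qquad r_L=\min\Big\{1,\frac{\sqrt s}{nL}\Big\},\qquad
\psi(r)=r\sqrt{\min\{s,\log(e/r)\}},
\]
and assume $1\le s\le d$ and $q\le N$.

\begin{lemma}\label{lem:weights}
For admissible $L$, we have $a_k=0$ for $k\ge2L$, $\sum_k|a_k|\le18\cdot9^L$, and $\int_0^1t\kappa(t)\,dt\le72/(nL)$.
\end{lemma}

\begin{lemma}\label{lem:bias}
Under (A2) and (A3), $\|\bE\hat\bQ_i-\bQ_i\|_{(2s)}\le C\psi(r_L)$ for every $i$ and every admissible $L$.
\end{lemma}

\begin{lemma}\label{lem:fluct}
Under (A2), for every unit vector $u$, every $k\in[n-1]$ and $2\le p\le N$,
\[
\Big\|\frac1m\sum_{i=1}^mu^\T(\bS_{i,k}-\bE\bS_{i,k})u\Big\|_{L^p}\le Ck\sqrt{p/N}.
\]
\end{lemma}

Lemma \ref{lem:fluct} needs no smoothness and no tail condition on $\bx$ given $y$.
The three lemmas yield the upper bound.

\begin{theorem}\label{thm:upper}
Under (A2) and (A3), for every admissible $L$,
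\[
\bE\|\hat\bT-\bar\bT\|_{(2s)}\le C\big\{10^L\sqrt{q/N}+\psi(r_L)\big\}.
\]
Under (A1)--(A4), the same bound holds for $\bE D(\hat\be,\be_1)$.
\end{theorem}

The next theorem allows the estimator to be any function of all $N$ observations and their client labels.

\begin{theorem}\label{thm:lower}
Let $s\ge3$, $\ell=\log(e+sm/n)$ and $L=\min\{n,\lceil8\ell\rceil\}$.
For every estimator $\tilde\bT$, there are client distributions satisfying (A1)--(A4) under which, with probability at least $1/3$,
\begin{equation}\label{eq:lower}
\|\tilde\bT-\bar\bT\|_{(2s)}\ge c\Big\{\sqrt{q/N}+r_L\sqrt{\min\{s,\ell,\log(e/r_L)\}}\Big\}.
\end{equation}
The same holds for $D(\tilde\be,\be_1)$, for every estimator $\tilde\be$.
The distributions can be chosen with $\bx^{(i)}\sim N(0,\mathbf I_d)$, $K\le2$ and $\lambda_K\ge1/20$.
\end{theorem}

For $d\ge8$, these distributions also satisfy Conditions (C1)--(C6) of \cite{Cui}.

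Now let $s\ge3$.
Let $\cR_{\max}$, $\cR_T$ and $\cR_\beta$ be the minimax expected losses over (A1)--(A4), for the losses $\|\tilde\bT-\bar\bT\|_{\max}$, $\|\tilde\bT-\bar\bT\|_{(2s)}$ and $D(\tilde\be,\be_1)$.
The first corollary is the sharp form of \eqref{eq:cui}.

\begin{corollary}\label{cor:max}
If $m/n\le\log d$ or $m/n\ge\log^2d$, then
\[
\cR_{\max}\asymp\sqrt{\frac{\log d}N}+\frac1{n\min\{n,\log(e+m/n)\}} .
\]
With constants depending on $d$, this is the order of $\cR_{\max}$, $\cR_T$ and $\cR_\beta$ for all $m$ and $n$.
In fixed dimension, these risks are therefore $O(N^{-1/2})$ if and only if $m=O(\sqrt N)$.
\end{corollary}

\begin{corollary}\label{cor:many}
Fix $\epsilon\in(0,1)$.
Suppose that $q\le N^{1-\epsilon}$ and $m\ge N^{\epsilon}n\log(ed/s)$.
Then $\cR_T$ and $\cR_\beta$ have the order \eqref{eq:main}, with constants depending on $\epsilon$.
In this regime they tend to zero if and only if $n\min\{n,\log N\}/\sqrt s\to\infty$.
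\end{corollary}

If $n$, $s$ and $d$ are fixed and $m\to\infty$, Corollary \ref{cor:many} gives an error floor of order $\psi(\min\{1,\sqrt s/n^2\})$.
The floor comes from non-identifiability.
For $L=n$, the proof of Theorem \ref{thm:lower} constructs two populations of clients whose $n$-samples have exactly the same law and whose leading directions differ.
When $n=O(s^{1/4})$, the angle between those directions is bounded below by a constant.

\begin{remark}
In \cite{Cui} the local sample sizes are multinomial, with $m\lesssim N^\eta$ for some $\eta<1$.
Take equal weights.
By Chernoff's bound, all sizes lie between $N/(2m)$ and $2N/m$ with probability at least $1-1/N$ for large $N$.
On this event the sample contains one with $\lfloor N/(2m)\rfloor$ observations per client, and it can be generated from one with $\lceil2N/m\rceil$ observations per client.
So both corollaries carry over.
For $m\asymp N^\eta$ with $\eta>1/2$, and $d$ polynomial in $N$, bound \eqref{eq:cui} can be improved by a factor of order $\sqrt{\log d}\,\log N$ and no more.
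\end{remark}

\section{Discussions \& Conclusions}\label{sec:disc}

We have determined what additional clients contribute to estimating the federated SIR matrix and its leading direction.
Once $m$ is well above $n$, they multiply the effective local sample size by a logarithm, and this gain stops when the effective size reaches $n^2$.

The results have three limits.
First, the two populations behind the second term of \eqref{eq:lower} share a two-dimensional central subspace.
That term therefore constrains $\bar\bT$, the leading direction, and any analysis that passes through the error of $\hat\bT$.
We do not claim it as a lower bound for the full central subspace.
Second, outside the regimes of the two corollaries, Theorem \ref{thm:upper} with $L=1$ and Theorem \ref{thm:lower} are only guaranteed to agree within a factor $C\log^{3/2}N$.
Third, $\hat\bT$ is cheap to compute, but the last step of Algorithm 1 searches over supports.
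We have not studied which of these rates for $\be_1$ can be attained in polynomial time.

\appendix

\section{Derivation of the Weights in Algorithm 1}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
For $L=1$ we have $a_1=1$, and $b_1$ has mean $1/n$.
Let $2\le L\le n/4$, so that $M\ge n/2$.

The polynomial $\phi$ is the Laguerre polynomial $\mathcal L^{(2)}_{L-1}=\sum_{j=0}^{L-1}\mathcal L_j^{(1)}$.
The $\mathcal L^{(1)}_j$ are orthogonal for the weight $xe^{-x}$, with squared norms $j+1$ \cite[Section 5.1]{Sze}.
Hence
\[
\int_0^\infty xe^{-x}\phi(x)^2\,dx=L(L+1)/2=\phi(0).
\]
Since $\binom{L+1}{j+2}\le\phi(0)L^j$, for $0\le x\le1/(3L)$ we have $|\phi(x)/\phi(0)-1|\le e^{1/3}-1<1/2$.
On the same interval, $(1-x/M)^M\ge1-x\ge2/3$.
Therefore
\[
Z:=\int_0^M(1-x/M)^M\phi(x)^2\,dx\ge\frac{\phi(0)^2}{18L}\ge\frac1{18}.
\]
We have $\kappa(t)=Z^{-1}M(1-t)^M\phi(Mt)^2$ and $(1-x/M)^M\le e^{-x}$, so
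\[
\int_0^1t\kappa(t)\,dt\le\frac{\phi(0)}{MZ}\le\frac{36}{M(L+1)}\le\frac{72}{nL}.
\]

For $j\le2L-2$, multiply $t^j(1-t)^M$ by $\{t+(1-t)\}^{2L-2-j}$ and expand.
This writes it as a nonnegative combination of $b_1,\dots,b_{2L-1}$.
The coefficients sum to $\int_0^1t^j(1-t)^Mdt\le j!/M^{j+1}$.
Thus $a_k=0$ for $k\ge2L$.
Expanding $\phi^2$ and using $\binom{j+j'}{j}\le2^{j+j'}$ gives
\[
\sum_k|a_k|\le\frac1Z\sum_{j,j'}\binom{L+1}{j+2}\binom{L+1}{j'+2}\binom{j+j'}j
\le18\Big(\frac{3^{L+1}}4\Big)^2\le18\cdot9^L .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Let $F_i$ be the distribution function of $y^{(i)}$.
Give each observation of client $i$ an independent uniform tie-breaker $\xi$, and put $U=F_i(y-)+\xi\{F_i(y)-F_i(y-)\}$.
Then $U$ is uniform on $(0,1)$, $y=F_i^{-1}(U)$ almost surely, and Algorithm 1 sorts by $U$.
Moreover, $\bE[\bx^{(i)}\mid U]=\mathbf g_i(F_i^{-1}(U))$.
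We view $U$ as a point of the circle $\bR/\mathbb Z$.
An ordered pair of observations enters $\bS_{i,k}$ exactly when the forward arc from the first to the second contains $k-1$ other observations.

\subsection{Proof of Lemma \ref{lem:bias}}

Fix a unit vector $u$ with $\|u\|_0\le2s$.
Put $z=u^\T(\bx^{(i)}-\boldsymbol\mu_i)$ and $g(U)=\bE[z\mid U]$.
By (A3) and $\|u\|_1\le\sqrt{2s}$, the total variation of $g$ is at most $V=\delta\sqrt{2s}$ on $(0,1)$, and at most $2V$ on the circle.
Let
\[
\gamma(t)=\frac12\int_0^1\{g(w+t)-g(w)\}^2\,dw .
\]
For two independent observations, the forward arc length $t$ is uniform.
Given $t$, each endpoint is uniform, so $\frac12\bE[(z-z')^2\mid t]=u^\T\bQ_iu+\gamma(t)$.
Given the pair, the arc contains exactly $k-1$ of the other $n-2$ observations with probability $b_k(t)/(n-1)$.
Summing over the $n(n-1)$ ordered pairs gives $\bE\,u^\T\bS_{i,k}u=u^\T\bQ_iu+\int b_k\gamma$.
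Since $\sum_ka_k=1$,
\begin{equation}\label{eq:bias}
u^\T(\bE\hat\bQ_i-\bQ_i)u=\int_0^1\kappa(t)\gamma(t)\,dt .
\end{equation}

The increment $g(w+t)-g(w)$ is at most $V$ in absolute value, and its absolute value has integral at most $2Vt$.
By (A2) and Jensen's inequality, it is sub-Gaussian with a bounded norm when $w$ is uniform.
Splitting the integral according to whether the increment exceeds $h$ in absolute value, we obtain
\[
0\le\gamma(t)\le\min\{C,\ V^2t,\ hVt+Ce^{-ch^2}\}\qquad\text{for every }h>0 .
\]
If $r_L=1$, the first bound suffices.
Otherwise, insert the other two in \eqref{eq:bias}, take $ch^2=\log(e/r_L)$, and use $\kappa\ge0$ and Lemma \ref{lem:weights}.
They give $Cr_L\sqrt s$ and $Cr_L\sqrt{\log(e/r_L)}$, respectively. \qed

\subsection{Proof of Lemma \ref{lem:fluct}}

We use two inequalities.
First, suppose $Y_1,\dots,Y_N\ge0$ are independent and $\bE[Y_je^{Y_j/B}]\le A$.
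Then $\bE e^{Y_j/B}\le1+A/B$, so $\Pr(\sum_jY_j>NA+Bt)\le e^{-t}$.
Hence
\begin{equation}\label{eq:sum}
\Big\|\sum_jY_j\Big\|_{L^p}\le NA+Bp .
\end{equation}
Second, let $X$ be a function of independent variables.
Let $X^{(l)}$ be its value after the $l$-th variable is replaced by an independent copy, and let $\bE'$ average over that copy.
By Theorem 2 of Boucheron et al.\ \cite{BBLM}, for $p\ge2$,
\begin{equation}\label{eq:es}
\|X-\bE X\|_{L^p}\le C\sqrt p\,\|\mathcal V^{1/2}\|_{L^p},\qquad\mathcal V=\sum_l\bE'(X-X^{(l)})^2 .
\end{equation}

\emph{Truncation.}
Let $z_{ij}=u^\T(\bx^{(i)}_j-\boldsymbol\mu_i)$, and let $X_0=2n\sum_iu^\T\bS_{i,k}u$ be the sum of their squared differences at lag $k$.
We must show that $\|X_0-\bE X_0\|_{L^p}\le Ck\sqrt{pN}$.
Put $\tau=2c_0^2\log(eN/p)$ and $\tilde z_{ij}=z_{ij}1\{z_{ij}^2\le\tau\}$.
Define $X$ like $X_0$, with $\tilde z_{ij}$ in place of $z_{ij}$.
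Each observation belongs to two pairs, so $|X_0-X|\le8\sum_{i,j}z_{ij}^21\{z_{ij}^2>\tau\}$.
By (A2), inequality \eqref{eq:sum} applies to this sum with $B=4c_0^2$ and $A=Cp/N$.
Thus $\|X_0-X\|_{L^p}\le Cp\le C\sqrt{pN}$, and it remains to treat $X$.

\emph{Replacing one observation.}
The points $U_{i1},\dots,U_{in}$ divide the circle into spacings of lengths $\Delta_{i1},\dots,\Delta_{in}$, listed cyclically from $U_{i1}$.
Let $I_{ij}$ be the closed union of the $k+1$ spacings on each side of $U_{ij}$.

Replace $(U_{il},\tilde z_{il})$ by a copy $(U',\tilde z')$.
A pair can enter or leave the sum only if its closed arc contains $U_{il}$ or $U'$.
The arc of a pair at lag $k$, before or after the replacement, has at most $k$ original points in its interior.
So it lies in $I_{ij}$ whenever $U_{ij}$ is one of its endpoints.
The change in $X$ is therefore at most
\[
C\tilde z'^2+C\sum_j\tilde z_{ij}^2\big(1\{U_{il}\in I_{ij}\}+1\{U'\in I_{ij}\}\big).
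\]
Each point of the circle lies in at most $2k+3$ of the sets $I_{i1},\dots,I_{in}$.
Apply the Cauchy--Schwarz inequality, average over the copy, and sum over $i$ and $l$.
This gives
\[
\mathcal V\le Ck\sum_{i,j}\big\{1+(k+n|I_{ij}|)\tilde z_{ij}^4\big\}.
\]
For $x\ge0$, let $H(x)=\sup_{0\le a\le\tau^2}(xa-a^2)$.
This function is convex, $0\le H(x)\le x\min\{x,\tau^2\}$, and $x\tilde z_{ij}^4\le H(x)+\tilde z_{ij}^8$.
Apply the last inequality with $x=n\Delta$ for each spacing $\Delta$ in $I_{ij}$.
We get
\[
\mathcal V\le Ck^2\sum_{i,j}\big\{1+\tilde z_{ij}^8+H(n\Delta_{ij})\big\}.
\]

\emph{Moments of $\mathcal V$.}
By \eqref{eq:sum} with $B=\tau^4$, we have $\|\sum\tilde z_{ij}^8\|_{L^p}\le CN+\tau^4p$.
The vector $(\Delta_{ij})_j$ is uniform on the simplex.
If $G_1,\dots,G_m$ are independent Gamma$(n,1)$ variables, independent of the data, then the $E_{ij}=G_i\Delta_{ij}$ are i.i.d.\ standard exponential and $n\Delta_{ij}=\bE[E_{ij}\mid\Delta]$.
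Jensen's inequality and \eqref{eq:sum} with $B=2\tau^2$ give
\[
\Big\|\sum_{i,j}H(n\Delta_{ij})\Big\|_{L^p}\le\Big\|\sum_{i,j}H(E_{ij})\Big\|_{L^p}\le16N+2\tau^2p .
\]
Since $p\log^4(eN/p)\le CN$, we conclude that $\|\mathcal V\|_{L^p}\le Ck^2N$.
Inequality \eqref{eq:es} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

For a unit vector $u$, write $u^\T\hat\Sig u$ as an average over all ways of forming $\lfloor n/2\rfloor$ disjoint pairs on each client.
Each term of this average is a mean of at least $N/3$ independent sub-exponential variables $(z-z')^2/2$ with expectation $u^\T\Sig u$.
The inequalities of Bernstein and Minkowski give $\|u^\T(\hat\Sig-\Sig)u\|_{L^p}\le C\sqrt{p/N}$ for $2\le p\le N$.
With Lemmas \ref{lem:weights} and \ref{lem:fluct},
\[
\|u^\T(\hat\bT-\bE\hat\bT)u\|_{L^p}\le CL9^L\sqrt{p/N}\le C10^L\sqrt{p/N}.
\]
Taking a $1/4$-net on each support gives a set $\mathcal N$ of at most $e^{Cq}$ unit vectors such that $\|\bA\|_{(2s)}\le2\max_{u\in\mathcal N}|u^\T\bA u|$ for all symmetric $\bA$.
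The expected maximum is at most $|\mathcal N|^{1/p}$ times the largest $L^p$ norm.
Take $p=\max\{q,2\}$ and add the bias from Lemma \ref{lem:bias}.
This proves the first claim.
It also shows that $\bE\|\hat\Sig-\Sig\|_{(2s)}\le C\sqrt{q/N}$.

For the second claim, let $\zeta=\|\hat\bT-\bar\bT\|_{(2s)}+\|\hat\Sig-\Sig\|_{(2s)}$.
It suffices to prove $D(\hat\be,\be_1)\le C\zeta$.
As $D\le\sqrt2$, we may assume $\zeta\le1/(2c_0)$, and then the maximizer $\hat\be$ exists.
By (A1) and Theorem 3.1 of \cite{Li}, the range of $\bar\bT$ lies in that of $\Sig\bB$.
Since $\lambda_1>0$, the vector $\be_1$ lies in the range of $\bB$ and is $s$-sparse.

Normalize so that $\hat\be^\T\Sig\hat\be=\be_1^\T\Sig\be_1=1$ and $\hat\be^\T\Sig\be_1\ge0$.
Put $\lambda=\be_1^\T\hat\bT\be_1/\be_1^\T\hat\Sig\be_1$ and $\mathbf E=(\hat\bT-\lambda\hat\Sig)-(\bar\bT-\lambda_1\Sig)$.
Because $\lambda_1\le1$, we have $|\lambda-\lambda_1|\le C\zeta$ and $\|\mathbf E\|_{(2s)}\le C\zeta$.
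Also $\be_1^\T\mathbf E\be_1=0$, and $\hat\be^\T(\hat\bT-\lambda\hat\Sig)\hat\be\ge0$ by optimality.
Using (A4) for the first inequality below,
\[
c\|\hat\be-\be_1\|_2^2\le\hat\be^\T(\lambda_1\Sig-\bar\bT)\hat\be
\le\hat\be^\T\mathbf E\hat\be
=(\hat\be-\be_1)^\T\mathbf E(\hat\be+\be_1)\le C\zeta\|\hat\be-\be_1\|_2 .
\]
Hence $D(\hat\be,\be_1)\le C\|\hat\be-\be_1\|_2\le C\zeta$. \qed

\section{Proof of Theorem \ref{thm:lower}}

It is enough to prove each of the two terms in \eqref{eq:lower} separately.
Throughout, $\bx\sim N(0,\mathbf I_d)$ on every client, so (A2) and the linearity in (A1) hold.

\subsection{The parametric term}

This part is standard; compare \cite{Lin,TSY}.
For a unit vector $\be$, let every client have a response in $\{0,1\}$ with $\Pr(y=1\mid\bx)=\frac12+\frac14\sin(\be^\T\bx)$.
Then $\mathbf g_i(y)=\pm\be/(2\sqrt e)$ and $\bar\bT=\be\be^\T/(4e)$, so (A3) and (A4) hold.
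The Kullback--Leibler divergence between the samples for $\be$ and $\be'$ is at most $N\|\be-\be'\|_2^2/3$.

The sparse Varshamov--Gilbert bound \cite{RWY} provides at least $\max\{3,e^{cq}\}$ unit vectors $u$ that are $(s-1)$-sparse, orthogonal to $\mathbf e_1$, and at mutual distance at least $c$.
Take $\be=\sqrt{1-\rho^2}\,\mathbf e_1+\rho u$, where $\rho^2=c'q/N$ and $c'$ is small.
These hypotheses are separated by at least $c\rho$ in both losses, and their divergences are at most $4c'q/3$.
Theorem 2.5 of \cite{Tsy} gives the first term of \eqref{eq:lower} with probability at least $1/3$.

Since $n^{-2}\le r_L\le\sqrt s/n$, the second term is at most $\sqrt{s\log(en^2)}/n\le C\sqrt{mq/N}$.
It is thus absorbed by the first term when $m<36000$.
From now on we assume $m\ge36000$.

\subsection{A measure with vanishing moments}

\begin{lemma}\label{lem:sigma}
For every integer $L\ge1$, there is a finitely supported signed measure $\sigma$ on $\{0\}\cup[1/(32L),\infty)$ with $\sigma(\{0\})=1$ and
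\[
\int w^k\,d\sigma=0\quad(0\le k\le L),\qquad
\int e^{4w}\,d|\sigma|\le15,\qquad
\int we^{w}\,d|\sigma|\le\frac1L .
\]
\end{lemma}

\begin{proof}
Take the nodes $t\in\{\frac14,\frac12\}\cup\{k^2:k\in[L]\}$.
Let $\pi_t=\prod_{t'\ne t}t'/(t'-t)$ be the Lagrange coefficients for evaluation at zero.
Then $\sigma=\delta_0-\sum_t\pi_t\delta_{t/(8L)}$ annihilates all polynomials of degree at most $L$.

From $\prod_k(1-t/k^2)\ge1-t\pi^2/6$ we get $|\pi_{1/4}|\le4$ and $|\pi_{1/2}|\le6$.
For the other nodes,
\[
|\pi_{k^2}|=\frac{2}{(4k^2-1)(2k^2-1)}\cdot\frac{L!^2}{(L-k)!\,(L+k)!}\le k^{-4}e^{-k^2/(2L)},
\]
because the ratio of factorials equals $\prod_{j=1}^k\{1-k/(L+j)\}$.
The two integrals are therefore at most $1+10e^{1/4}+\sum_kk^{-4}<15$ and $(4e^{1/4}+\sum_kk^{-2})/(8L)<1/L$.
\end{proof}

\subsection{The client distributions}

Write $r=r_L$ and set
\[
h=\sqrt{\min\{s,\ell,\log(e/r)\}},\qquad
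J=\Big\lfloor\frac{rnL}h\Big\rfloor,\qquad
R=\Big\lfloor\frac{e^{1-h^2/2}}r\Big\rfloor,\qquad
\alpha=\frac1{6000\,nL}.
\]
We have $h\ge1$.
Also $h\le rnL$, since either $rnL=\sqrt s$ or $r=h=1$.
So $J\ge1$, and $e^{h^2}\le e/r$ gives $R\ge1$.
For $z\sim N(0,1)$, the Mills ratio bounds give $\Pr(|z|>h)\ge e^{-h^2/2}/(3h)$ and $\bar h:=\bE[\,|z|\mid|z|>h]\in[h,2h]$.
The definitions then imply
\begin{equation}\label{eq:par}
J\le\frac{\sqrt s}h,\qquad JR\le2nL,\qquad
\alpha JR\le\Pr(|z|>h)\le\frac12,\qquad
\frac{mJ}R\le\frac{sm}n\,e^{h^2/2}\le e^{3\ell/2}.
\end{equation}

Let $v=s^{-1/2}(\mathbf e_1+\dots+\mathbf e_s)$, $v_\perp=(\mathbf e_1-\mathbf e_2)/\sqrt2$, $\tilde v=(v+\sqrt3v_\perp)/2$ and $z=v^\T\bx$.
Consider $JR$ \emph{cells} $\nu$, arranged in $J$ blocks of size $R$.
A client is specified by a probability vector $(p_0,(p_\nu)_\nu)$ and a set of \emph{active} cells, at most one per block.
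Its response is a label, produced by one of three branches chosen with equal probabilities, independently of $\bx$.
The first branch reports $\sgn(v^\T\bx)$ and the second reports $\sgn(\tilde v^\T\bx)$.
The third proceeds as follows.
\begin{itemize}
\item If $|z|>h$, the observation is \emph{marked} with probability $\alpha JR/\Pr(|z|>h)$.
All other observations are unmarked.
\item A marked observation picks a uniformly random cell $\nu$.
Its label is $(\nu,\sgn z)$ if $\nu$ is active.
Otherwise its label is $\nu$ together with an independent fair sign.
\item An unmarked observation picks $0$ or a cell according to $(p_0,(p_\nu)_\nu)$.
Its label is that choice together with an independent fair sign.
\end{itemize}
We encode the labels of the three branches by distinct points of $[0,1]$.
Then (A1) holds with $\bB=(v,\tilde v)$.

Put $\bar p_\nu=(1-\alpha JR)p_\nu\ge p_\nu/2$.
Within the third branch, each of the two labels of an active cell has probability $(\alpha+\bar p_\nu)/2$, and the conditional means of $\bx$ are $\pm\alpha\bar hv/(\alpha+\bar p_\nu)$.
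By symmetry, all other labels of this branch have conditional mean zero.
So $\mathbf g_i$ vanishes except at four points where its sup norm is at most $1$, and at most $2J$ points where its sup norm is at most $\bar h/\sqrt s$.
Its total variation is at most $8+4J\bar h/\sqrt s\le16$, which proves (A3).
Moreover,
\begin{equation}\label{eq:Ti}
\bT_i=\frac2{3\pi}(vv^\T+\tilde v\tilde v^\T)+\frac{\theta_i}3vv^\T,\qquad
\theta_i=\alpha\bar h^2\sum_{\nu\text{ active}}\frac\alpha{\alpha+\bar p_\nu}.
\end{equation}
Here $\theta_i\le1$, since it is the variance of a conditional mean of $z$.
Also $0\le\theta_i\le\Theta:=J\alpha\bar h^2$, and $\Theta\ge rh/12000$.

Let $\bar\theta=m^{-1}\sum_i\theta_i$.
Diagonalizing $\bar\bT$ in the basis $(v,v_\perp)$ gives $\lambda_2\ge1/(3\pi)$ and $\lambda_1-\lambda_2\ge1/(\sqrt3\pi)$, so (A4) holds.
The angle $\varphi\in(0,\pi/6]$ from $v$ to $\be_1$ satisfies $\cot2\varphi=(1+\pi\bar\theta)/\sqrt3$.
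Its derivative in $\bar\theta$ is bounded away from zero on $[0,1]$.
Hence two values $\bar\theta$ and $\bar\theta'$ give targets at distance at least $c|\bar\theta-\bar\theta'|$ in both losses.

\subsection{Two populations of clients}

We define two priors $\Pi_+$ and $\Pi_-$, under each of which the clients are i.i.d.
Take $\sigma$ from Lemma \ref{lem:sigma}.
For one client, draw $(w_\nu)_\nu$ from the probability measure proportional to
\begin{equation}\label{eq:prior}
W^n\prod_\nu|\sigma|(dw_\nu),\qquad W=n+\sum_\nu w_\nu ,
\end{equation}
and set $p_0=n/W$ and $p_\nu=w_\nu/W$.
Let $\chi_\nu$ be the sign of $\sigma(\{w_\nu\})$.
Independently, choose a uniformly random candidate cell in each block.
Under $\Pi_\pm$, a candidate $\nu$ is active if and only if $\chi_\nu=\pm1$.

Given all other weights, the density of $w_\nu$ with respect to $|\sigma|$ is proportional to $(1+w/W')^n$, where $W'=W-w_\nu\ge n$.
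This function lies between $1$ and $e^w$, so its integral lies in $[1,15]$.
Thus the law of $w_\nu$ is at most $e^w|\sigma|(dw)$, and
\begin{equation}\label{eq:marg}
\Pr(w_\nu=0)\ge\frac1{15},\qquad\bE e^{3w_\nu}\le15,\qquad\bE W\le n+\frac{JR}L\le3n .
\end{equation}

\emph{The targets are separated.}
If $w_\nu=0$, then $\chi_\nu=1$ and $\alpha/(\alpha+\bar p_\nu)=1$.
If $w_\nu>0$, then $\alpha/(\alpha+\bar p_\nu)\le2\alpha W/w_\nu\le64L\alpha W$.
By \eqref{eq:Ti}, \eqref{eq:marg} and the exchangeability of the cells,
\[
\bE_+\theta_i-\bE_-\theta_i=\Theta\,\bE\Big[\frac{\chi_\nu\alpha}{\alpha+\bar p_\nu}\Big]
\ge\Theta\Big(\frac1{15}-\frac{192}{6000}\Big)\ge\frac\Theta{30}.
\]
By Chebyshev's inequality, $|\bar\theta-\bE_\pm\theta_i|>\Theta/120$ has probability at most $3600/m\le0.1$ under $\Pi_\pm$.
So there are intervals $I_+$ and $I_-$, at distance at least $\Theta/60$, with $\Pi_\pm(\bar\theta\in I_\pm)\ge0.9$.

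\emph{The samples are close in law.}
Let $P_\pm$ be the law of the whole sample under $\Pi_\pm$.
Generate a draw from $(p_0,(p_\nu)_\nu)$ for each of the $n$ observations of a client, whether or not it is used.
Let $\mathcal F$ consist of these draws and of all covariates, branches, marks and cells picked by marked observations, over all clients.
The law of $\mathcal F$ is the same under both priors.
Given $\mathcal F$, the two experiments differ only in the signs attached to marked observations.

Fix a client.
Let $k_\nu$ be the number of its $n$ draws that equal $\nu$, and let $k_0$ be the number that equal $0$.
The likelihood of the draws is $W^{-n}n^{k_0}\prod_\nu w_\nu^{k_\nu}$, which cancels the factor $W^n$ in \eqref{eq:prior}.
Given $\mathcal F$, the $w_\nu$ are therefore independent, with laws proportional to $w^{k_\nu}|\sigma|(dw)$.
Put $\omega_\nu^\pm=\Pr(\chi_\nu=\pm1\mid\mathcal F)$.
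The vanishing moments of $\sigma$ give
\begin{equation}\label{eq:half}
\omega^+_\nu=\omega^-_\nu=\tfrac12\qquad\text{whenever }k_\nu\le L .
\end{equation}

Let $t_\nu$ be the number of marked observations in cell $\nu$.
Let $\xi_\nu=2^{t_\nu}$ if each of them carries the sign of its own $z$, and $\xi_\nu=0$ otherwise.
Given $\mathcal F$, the signs in different blocks and clients are independent.
With respect to fair signs, those in one block have density
\[
\Lambda_\pm=1+\frac1R\sum_{\nu\in\text{block}}\omega^\pm_\nu(\xi_\nu-1).
\]
Note that $\Lambda_++\Lambda_-\ge1$.
Write $\bE_0$ for the expectation under fair signs.
Under $\bE_0$, the $\xi_\nu$ are independent with mean $1$ and variance $2^{t_\nu}-1$.
By \eqref{eq:half},
\[
\bE_0\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le\bE_0(\Lambda_+-\Lambda_-)^2
\le\frac1{R^2}\sum_{\nu\in\text{block}}2^{t_\nu}1\{k_\nu>L\}.
\]
Squared Hellinger distance is subadditive over independent components.
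Sum over the $mJ$ blocks, average over $\mathcal F$, and use the independence of $t_\nu$ and $k_\nu$.
This gives
\begin{equation}\label{eq:hell}
\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le\frac{mJ}R\,\bE[2^{t_\nu}]\,\Pr(k_\nu>L).
\end{equation}

If $L=n$, the right side is zero, so $P_+=P_-$.
Otherwise $L\ge8\ell$.
Since $t_\nu$ is Binomial$(n,\alpha/3)$, we have $\bE2^{t_\nu}\le2$.
Since $np_\nu\le w_\nu$, \eqref{eq:marg} gives
\[
\Pr(k_\nu>L)\le\frac{\bE w_\nu^{L+1}}{(L+1)!}\le3^{-L-1}\bE e^{3w_\nu}\le5\cdot3^{-L}.
\]
By \eqref{eq:par} and $\ell\ge1$, the right side of \eqref{eq:hell} is at most $10e^{3\ell/2}3^{-8\ell}<0.01$.
In both cases, the total variation distance between $P_+$ and $P_-$ is at most $0.1$.

\emph{Conclusion.}
The targets with $\bar\theta\in I_+$ and those with $\bar\theta\in I_-$ are at distance at least $2c\Theta$ for some $c>0$.
Suppose an estimator had error below $c\Theta$ with probability greater than $2/3$ for all client distributions in our family.
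Choosing the nearer set of targets would test $P_+$ against $P_-$ with total error less than $2(1/3+0.1)<0.9$.
This contradicts the bound on the total variation distance.
Since $\Theta\ge rh/12000$, the second term of \eqref{eq:lower} follows. \qed

\section{Proofs of the Corollaries}

\subsection{Proof of Corollary \ref{cor:max}}

The first part of Theorem \ref{thm:upper} does not use (A1), so we may apply it with $s=1$.
Put $A=m/(n\log d)$, so that $\sqrt{\log d/N}=A^{-1/2}/n$.
Take $L=\max\{1,\lfloor\min(n,\log A)/5\rfloor\}$.
For $A\ge1$ we have $10^LA^{-1/2}\le10A^{-0.03}\le C/\log(e+A)$.
Hence, for every $A$,
\[
\cR_{\max}\lesssim\sqrt{\frac{\log d}N}+\frac1{n\min\{n,\log(e+A)\}} .
\]
If $m/n\le\log d$, the first term dominates.
If $m/n\ge\log^2d$, then $\log(e+A)\asymp\log(e+m/n)$.
For the lower bound, apply Theorem \ref{thm:lower} to the subclass with $s=3$, and use $\|\bA\|_{(6)}\le6\|\bA\|_{\max}$.

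If the constants may depend on $d$, then $\log(e+A)\asymp\log(e+m/n)\asymp\ell$ always holds.
Theorem \ref{thm:upper} with the same $L$ and Theorem \ref{thm:lower} then match for all three losses.
Finally, $\sqrt N$ times the rate is bounded if and only if $m/n=m^2/N$ is bounded. \qed

\subsection{Proof of Corollary \ref{cor:many}}

Let $r$ be as in \eqref{eq:main}.
Changing the argument of $\psi$ by a constant factor changes its value by at most a constant factor.

The assumptions give $N^\epsilon\le sm/n\le N^2$, so $\ell\asymp\log N$.
They also give $\log(e/r)\le\log(en^2)\lesssim\ell$.
Theorem \ref{thm:lower} therefore yields the lower bound $c\psi(r)$.

For the upper bound, the assumptions give $\sqrt{q/N}\le N^{-\epsilon/2}r_1$.
Take $L=\max\{1,\lfloor\min(n,\epsilon\log N)/10\rfloor\}$.
Then $r_L\asymp r$, and
\[
10^L\sqrt{q/N}\le10N^{-\epsilon/4}r_1\lesssim r_1/L\le r_L .
\]
Theorem \ref{thm:upper} yields the upper bound $C\psi(r)$.
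The last claim follows from $r\le\psi(r)\le r\sqrt{\log(e/r)}$. \qed

\end{document}
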